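# Evaluation Complexity of Minimum Sum-of-Squares Clustering in Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonsmooth optimization solvers for clustering see the data through values and subgradients of the cluster function, and their theory guarantees only stationarity. We determine how many such evaluations are needed to solve the problem globally. Evaluations are assumed to be exact, and computations between them are not counted. For any fixed number of clusters $k\ge2$ and any fixed $\varepsilon>0$, a randomized method needs $\Theta(\log m/\log\log m)$ evaluations to come within a factor $1+\varepsilon$ of the global minimum for $m$ data points. The bound depends neither on the number of attributes nor on the spread of the data. If the number of centers may vary between evaluations, and may exceed $k$ when $k$ is small, then $k(\varepsilon^{-1}\log 2k)^{O(1)}\log m/\log\log m$ distance calculations per data point suffice. For fixed $\varepsilon$ and large $m\ge k^2$, this is optimal up to a power of $\log k$. Randomization and a polynomial dependence on $1/\varepsilon$ are both shown to be necessary.

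*Keywords:* Cluster analysis, Nonsmooth optimization, Global optimization, DC function, Oracle complexity

## 1. Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centers that minimize the mean squared distance from $m$ points in $\mathbb R^n$ to their nearest centers. Its objective is a nonsmooth difference of convex (DC) functions. Algorithms built on this formulation include those of [2, 3, 4] and the DC diagonal bundle method of Karmitsa, Bagirov and Taheri [1]. The solvers inside these algorithms use function values and subgradients. Every evaluation is a pass through the data, so their effort is commonly reported as the number of distance function calculations.

The goal stated in [1] is accurate clustering of large data sets in real time. What is proved there is convergence to an inf-stationary point, while global accuracy is left to a starting point heuristic [5] that reads the data directly. General theory gives little reason to expect more from a solver. Global minimization of a Lipschitz function needs exponentially many evaluations in the number of variables [6], and recent complexity results for DC and nonsmooth problems concern stationarity (see e.g. [7, 8]).

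The aim of this paper is to find the number of evaluations that global accuracy really requires. Let $L=\log m/\log\log m$. For randomized methods with exact evaluations and success probability $2/3$, we prove the following.

1. For fixed $k\ge2$ and $\varepsilon>0$, $\Theta(L)$ evaluations of the cluster function are necessary and sufficient to reach $1+\varepsilon$ times the global minimum (Theorem 5.4 and Corollary 6.3).
2. If an evaluation may use any number of centers up to $\max\{k,O(\varepsilon^{-2}\log(k/\varepsilon))\}$, then $kL(\varepsilon^{-1}\log2k)^{O(1)}$ distance calculations per data point suffice (Theorem 5.2). For large $m\ge k^2$, any constant approximation ratio needs $\Omega(kL)$ of them, even on the line (Theorem 6.2).
3. A deterministic method needs $n-k$ distance calculations per data point for any finite ratio. Exact minimization needs $\Omega(m)$ of them already for $k=2$, even with randomization (Theorems 6.4 and 6.5).

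These bounds concern access to the data. The computations between evaluations may be exponential, as expected from the hardness of approximating the MSSC problem [18]. Remark 5.1 gives a variant whose only expensive step is one small weighted clustering problem, to which any approximation algorithm can be applied.

Several tools come from the theory of coresets. Heavy cells in nested grids are due to Frahling and Sohler [9], with randomly shifted versions in [10, 11]. Our sampling step follows Feldman and Langberg [12], our candidate centers resemble those of [13, 14], and dimension reduction is taken from [15]. Clustering from aggregate queries has also been studied for relational data [19]. A level-by-level use of the grids of [9, 10, 11] would, however, cost at least a logarithm of the spread of the data. We remove the spread and reach $L$ by using the fact that a subgradient reveals the mean of a cell, which lets the method descend many levels at once. The lower bound hides a cluster by a perturbation that preserves means. We are not aware of earlier bounds for global MSSC in this model.

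The paper is organized as follows. Section 2 recalls two known results, and Section 3 defines the model. The partitioning method is given in Section 4 and is used in Section 5 to find global solutions. Lower bounds are proved in Section 6, and Section 7 concludes.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. Logarithms are binary. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The data set $A$ consists of $m\ge16$ points of $\mathbb R^n$, repetitions being allowed, and $2\le k\le m$. For $x=(x^1,\dots,x^l)$ we put $\operatorname{dist}(a,x)=\min_j\|a-x^j\|$. The *cost of a partition* is the sum of squared distances from the points to the means of their parts.

**THEOREM 2.1.** [15] *Let $0<\varepsilon<1/4$ and $C\varepsilon^{-2}\log(k/\varepsilon)\le d<n$. Project $A$ orthogonally onto a uniformly random $d$-dimensional subspace and rescale by $\sqrt{n/d}$. With probability at least $0.99$, the cost of every partition into at most $k$ parts changes by a factor of at most $1+\varepsilon$.*

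The *pseudo-dimension* of a family of real functions $h$ is the VC dimension of the sets $\{(a,t)\mid h(a)>t\}$. It is $O(p\log 2s)$ if the family has $p$ real parameters and membership is decided by the signs of $s$ polynomials of bounded degree [17].

**THEOREM 2.2.** [16] *Consider a family of $[0,1]$-valued functions of pseudo-dimension at most $V\ge1$ on a finite probability space. Let $\varepsilon,\nu\in(0,1/2)$, and let $\widehat{\mathbb E}$ be the average over $N\ge CV\varepsilon^{-2}\nu^{-1}\log(1/\nu)$ independent samples. With probability at least $0.99$, every $h$ in the family satisfies*
$$|\widehat{\mathbb E}h-\mathbb Eh|\le\varepsilon(\widehat{\mathbb E}h+\mathbb Eh+\nu).$$

## 3. First-Order Methods for Clustering Problems

*Clustering Problem.* For $l$ centers, the cluster function and its DC representation are [1, 3]
$$f_l(x)=\frac1m\sum_{a\in A}\operatorname{dist}(a,x)^2=f_{l1}(x)-f_{l2}(x),\qquad f_{l1}(x)=\frac1m\sum_{a\in A}\sum_{j=1}^l\|x^j-a\|^2 .$$
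We put $F=mf_k$ and $F^*=\min F$. A point $x\in\mathbb R^{nk}$ is an *$\alpha$-solution* if $F(x)\le\alpha F^*$.

*Evaluations.* Assign every data point to its nearest center, breaking ties by the least index, and let $A^j$ be the points assigned to $x^j$. The vector $\xi$ with the blocks
$$\xi^j=\frac2m\sum_{a\in A^j}(x^j-a)\tag{1}$$
is a Clarke subgradient of $f_l$. An *evaluation* at $x$ returns $f_{l1}(x)$, $f_{l2}(x)$, $\nabla f_{l1}(x)$ and $\nabla f_{l1}(x)-\xi\in\partial f_{l2}(x)$. Its *price* is $l$, the number of distance calculations per data point. An evaluation with $l<k$ centers yields the same $f_l$ and $\xi^1,\dots,\xi^l$ as an evaluation of $f_k$ with the last center repeated.

A *method* knows $m$, $n$, $k$ and the required accuracy, and learns about $A$ only through evaluations. It may use exact real arithmetic and random numbers. Its price is the worst-case total price of its evaluations.

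*Box Queries.* Let $E$ be a $d$-dimensional subspace with orthonormal coordinates. A *box* is a product of intervals $[u_i,v_i)$ in $E$, possibly unbounded. A *box query* returns the number and the sum of the projected data points in a box.

**LEMMA 3.1.** *A box query is answered by two evaluations with at most $2d+1$ centers each. If $d=1$, it is also answered by four evaluations with at most two centers each.*

*Proof.* Take an interior point $y$ of the box. List its mirror images in the upper faces, then $y$, then its mirror images in the lower faces. A data point is assigned to $y$ exactly when its projection lies in the box. By (1) we obtain $wy-s$, where $w$ is the number and $s$ the sum of these points. A second interior point determines $w$ and $s$. For $d=1$, write the interval as a difference of two half-lines. □

**LEMMA 3.2.** *Let $E$ satisfy the conclusion of Theorem 2.1, and let $x\in E^k$ be an $\alpha$-solution for the projected data. Then two evaluations of $f_k$ give a $(1+\varepsilon)^2\alpha$-solution for $A$.*

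*Proof.* Evaluate at $x$ and at $(x^1+v,\dots,x^k+v)$, where $v\ne0$ is orthogonal to $E$. Both evaluations induce the partition that $x$ induces on the projected data. Hence (1) gives the sizes and the means in $\mathbb R^n$ of its parts. Return these means, with arbitrary centers for empty parts. The bound follows by applying Theorem 2.1 to this partition and to an optimal one. □

For $x\in E^k$, the original and projected cluster functions differ by a constant. In Sections 4 and 5 we may therefore assume that $A\subset\mathbb R^d$ with
$$d\le C\varepsilon^{-2}\log(k/\varepsilon).\tag{2}$$
No projection is made if $n$ already satisfies this bound.

## 4. Partitioning Method

In this section we divide the data into a few pieces whose squared diameters, summed over all data points, are not much larger than $F^*$. The value $F^*$ is not known to the method.

We write $w(P)$ for the number and $\mu(P)$ for the mean of the data points in a set $P$. Let $\Lambda$ be a power of two with $2\le\Lambda\le2\log m$, and put $L_\Lambda=\log m/\log\Lambda$.

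*Spread of a Box.* For a box $B$ containing data, let
$$\sigma(B)=\max_{i=1,\dots,d}\ \sum_{a\in A\cap B}|a_i-\mu_i(B)|.$$
The $i$-th sum equals $2\sum(a_i-\mu_i(B))_+$, so $d+1$ box queries give $\sigma(B)$.

*Cells and Remainders.* Given $s_0>0$ and a shift $z$, the *cells of level $h\ge0$* are the cubes $z+s_h(u+[0,1)^d)$, where $u\in\mathbb Z^d$ and $s_h=s_0\Lambda^{-h}$. Their diameter is $\delta_h=\sqrt d\,s_h$. The cells of level $h+1$ inside a cell of level $h$ are its *subcells*. We use two kinds of *nodes*, which are split as follows.

- A cell $X$ of level $h$ is split into the subcell $Y$ containing $\mu(X)$ and the *remainder* $X\setminus Y$. The remainder has level $h$.
- A remainder $B\setminus Y$ of level $h$ is split by halving a longest side of the box $B$, with a fixed rule for ties. The sets $B_1\setminus Y$ and $B_2\setminus Y$ are remainders of level $h$, unless $B_1$ and $B_2$ are single subcells. In that case they are treated as cells of level $h+1$.

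Nodes without data are discarded. The *weight* of a node $P$ of level $h$ is $w(P)\delta_h^2$. A split needs $O(1)$ box queries, and no child is heavier than its parent.

**ALGORITHM 4.1.** Partitioning the data.

Step 1: (*Coarse Splitting*) Start from the single box $\mathbb R^d$ and repeat the following $k$ times. Record the current partition and its largest value $\sigma=\sigma(B)$. If $\sigma=0$, stop. Otherwise, take a box $B$ and a coordinate $i$ attaining $\sigma$, and cut $B$ in this coordinate at a uniformly random point of the interval $\mu_i(B)\pm\sigma/(4m)$.

Step 2: (*Random Grid*) Keep the recorded partition with the least $\sigma$. Set $s_0=200kd\sigma$ and choose $z$ uniformly in $[0,s_0)^d$. The initial nodes are the cells of level $0$ that contain the means of its boxes.

Step 3: (*Refinement*) Repeat $M=\lceil Cd^2kL_\Lambda\rceil$ times: replace a heaviest current node by its children.

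The final nodes are called *pieces*, and there are at most $M+k$ of them. For a piece $P$ of level $h$, let $\delta_P=\delta_h$ and let $p_P$ be the center of the cell of level $h$ containing it. If the algorithm stops in Step 1, then $A$ has at most $k$ distinct points, and we take them as the pieces with $\delta_P=0$. We put
$$T=\sum_Pw(P)\delta_P^2 .$$
For the analysis, fix optimal centers $c^1,\dots,c^k$ and their clusters. Let $r(a)=\min_j\|a-c^j\|$, so that $\sum_a r(a)^2=F^*$.

**LEMMA 4.1.** *With probability at least $0.99$, the least value recorded in Step 1 satisfies $\sigma\le400mk^2\sqrt{F^*}$.*

*Proof.* A box being cut contains points with $a_i-\mu_i\ge\sigma/(2m)$ and points with $a_i-\mu_i\le-\sigma/(2m)$. Thus both new boxes contain data.

In coordinate $i$, each optimal cluster lies in an interval of length $2\sqrt{F^*}$. In a round with $\sigma>400mk^2\sqrt{F^*}$, the cut therefore divides an optimal cluster with probability at most $4mk\sqrt{F^*}/\sigma\le1/(100k)$. If all $k$ rounds are of this kind, one of them must divide a cluster, since otherwise $k+1$ disjoint boxes would each contain a cluster. This has probability at most $0.01$. □

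Suppose now that $0<\sigma\le400mk^2\sqrt{F^*}$. Put
$$\theta=d^{3/2}\Lambda^2,\qquad\tau=\frac{\theta^3\Lambda F^*}{kL_\Lambda}.$$
A node is *heavy* if its weight is at least $\tau$.

**LEMMA 4.2.** *The expected number of heavy nodes among the initial nodes and all their descendants is at most $Cd^2kL_\Lambda$.*

*Proof.* A heavy node of level $h$ satisfies $\Lambda^{2h}\le m\delta_0^2/\tau\le(md)^C$. Hence only the first $H\le CdL_\Lambda$ levels matter.

Let $g_h=\delta_h/\theta=s_{h+1}/(d\Lambda)$. Call a data point *stray at level $h$* if $r(a)>g_h$. Let $Q_{jh}$ be the closed cube with center $c^j$ and side $4g_h$, and call it *cut* if it meets more than one cell of level $h+1$. For a cell $X$ of level $h$, define

- $e(X)$, the number of its subcells that meet a cut cube $Q_{jh}$;
- $b(X)$, the number of its subcells that contain an optimal center;
- $S(X)$, the number of its stray points multiplied by $\delta_h^2$.

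Summing over all cells of the first $H$ levels, we claim that
$$\sum b\le kH,\qquad\sum(b-1)_+\le k,\qquad\sum S\le2\theta^2F^*,\qquad\mathbb E\sum e\le\frac{CkH}{\Lambda}.\tag{3}$$
The first bound is immediate. The second sum telescopes, because its part at one level is the increase in the number of cells containing a center. In the third sum, a point $a$ contributes a geometric series of terms $\delta_h^2<\theta^2r(a)^2$ with ratio at most $1/4$. For the fourth, let $N_{jh}$ be the number of cells of level $h+1$ that meet $Q_{jh}$. The coordinates of the shift are independent, so
$$\mathbb EN_{jh}=\Bigl(1+\frac4{d\Lambda}\Bigr)^d\le1+\frac C\Lambda .$$
A cut cube has $N_{jh}\le2(N_{jh}-1)$, and (3) follows.

Every node of level $h$ inside $X$ is a union of subcells. If it contains a point that is not stray, then it contains a subcell counted by $e(X)$ or $b(X)$. Therefore any family of disjoint heavy nodes of level $h$ inside $X$ has at most
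$$e(X)+b(X)+S(X)/\tau\tag{4}$$
members. In particular, the expected number of heavy cells is at most $CkH+2\theta^2F^*/\tau$.

It remains to count the heavy remainders. Call $X$ *simple* if $e(X)=0$, $b(X)\le1$ and $S(X)<\tau/\theta$. We show that a simple cell has no heavy remainder of its own level. We may assume that $X$ is heavy, so less than a fraction $1/\theta$ of its points are stray.

Each other point of $X$ is within $g_h$ of a center whose cube meets $X$. This cube is not cut, so it lies in the unique subcell $Z$ counted by $b(X)$. Thus $Z$ contains the closed ball of radius $g_h$ around each such point, and by convexity also around their mean. Including the stray points moves the mean by less than $\delta_h/\theta=g_h$. Hence $\mu(X)\in Z$. The remainder $X\setminus Z$ has only stray points and is not heavy.

If $X$ is not simple, then $1\le e+(b-1)_++\theta S/\tau$. Since $b\le(b-1)_++1$, the quantity (4) is then at most
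$$2\bigl(e+(b-1)_++\theta S/\tau\bigr).$$
The remainders of $X$ form at most $d\log\Lambda$ generations, each consisting of disjoint nodes. By (3), the expected number of all heavy nodes is at most
$$CkH+Cd\log\Lambda\,\Bigl(\frac{kH}{\Lambda}+k+\frac{\theta^3F^*}{\tau}\Bigr).$$
This is at most $Cd^2kL_\Lambda$, because $\theta^3F^*/\tau=kL_\Lambda/\Lambda$, $\log\Lambda\le\Lambda$ and $\log\Lambda\le CL_\Lambda$. □

**THEOREM 4.3.** *Algorithm 4.1 uses at most $Cd^2kL_\Lambda$ box queries. With probability at least $0.97$, its pieces partition the data and*
$$T\le KF^*,\qquad K=Cd^7\Lambda^7.\tag{5}$$

*Proof.* Step 1 uses $O(kd)$ queries, and the other steps use $O(M+k)$. If the algorithm stops in Step 1, then $T=0$. Otherwise, assume the conclusion of Lemma 4.1.

The data lie in at most $k$ cubes of side $2\sigma$ around the means used in Step 2. The grid of level $0$ cuts one of these cubes with probability at most $2kd\sigma/s_0=0.01$. If it cuts none, the initial nodes cover $A$.

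By Lemma 4.2 and Markov's inequality, there are at most $M$ heavy nodes with probability at least $0.99$, provided the constant in $M$ is large enough. Step 3 splits a heavy node whenever one is present, so no piece is heavy. Hence $T\le(M+k)\tau\le Cd^2\theta^3\Lambda F^*$. □

## 5. Global Solutions

We now turn the partition into a global solution in two ways. The first is economical in $k$ and $\varepsilon$. The second evaluates only $f_k$. Throughout, $0<\varepsilon<1/4$.

*Sampling Method.* Divide the cell of diameter $\delta_P$ containing a piece $P$, by repeated halving, into equal cubes of diameter at most $\varepsilon\delta_P/\sqrt K$. For a data point $a\in P$, let $\tilde a$ be the center of its cube.

We can draw $\tilde a$ for a uniformly random data point of $P$. At each halving, we choose a half with probability proportional to the number of points of $P$ in it. Since $P$ is a box or a difference of two boxes, this takes $O(d\log(K/\varepsilon))$ box queries.

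Call $P$ *near* to $x$ if $\operatorname{dist}(p_P,x)\le\delta_P/\varepsilon$, and *far* otherwise. For $a\in P$, define
$$h_x(a)=\begin{cases}\varepsilon^2\operatorname{dist}(\tilde a,x)^2/(4\delta_P^2),&\text{if $P$ is near,}\\0,&\text{if $P$ is far.}\end{cases}$$
Since $\|\tilde a-p_P\|\le\delta_P$, we have $0\le h_x\le1$.

**ALGORITHM 5.1.** Global solution by sampling.

Step 1: (*Partition*) Apply Algorithm 4.1 with the least power of two $\Lambda\ge(\log m)^{1/20}$. If it stops in its Step 1, return the distinct data points.

Step 2: (*Sampling*) Make $N=\lceil C\varepsilon^{-4}Kkd\log(2k)\log(K/\varepsilon)\rceil$ independent draws. In each, choose $P$ with probability $w(P)\delta_P^2/T$ and draw $\tilde a$ from $P$.

Step 3: (*Minimization*) Return a point $x$ that minimizes, within a factor $1+\varepsilon$, the known function
$$G(x)=\sum_{P\text{ far}}w(P)\operatorname{dist}(p_P,x)^2+\frac{4T}{\varepsilon^2}\,\widehat{\mathbb E}h_x .$$
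If there is no such point, return any point.

**LEMMA 5.1.** *Suppose that the pieces partition the data and $0<T\le KF^*$. With probability at least $0.99$, $|G(x)-F(x)|\le C\varepsilon F(x)$ for all $x\in\mathbb R^{dk}$.*

*Proof.* Let $\tilde F(x)=\sum_a\operatorname{dist}(\tilde a,x)^2$. We have $\sum_a\|a-\tilde a\|^2\le\varepsilon^2T/K\le\varepsilon^2F^*$. The triangle inequality in $\mathbb R^m$ gives
$$\bigl|\tilde F(x)^{1/2}-F(x)^{1/2}\bigr|\le\varepsilon F(x)^{1/2}.$$

In a far piece, $\operatorname{dist}(\tilde a,x)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $\operatorname{dist}(p_P,x)$. Thus the first term of $G$ approximates the far part of $\tilde F$ with relative error $C\varepsilon$.

A point $a\in P$ is drawn with probability $\delta_P^2/T$, so the near part of $\tilde F$ equals $4T\varepsilon^{-2}\,\mathbb Eh_x$. Whether $h_x(a)>t$ is decided by the signs of $O(k)$ polynomials that are at most quadratic in $x$. The pseudo-dimension is therefore $O(kd\log2k)$. Theorem 2.2 with $\nu=\varepsilon^2/K$ gives $|\widehat{\mathbb E}h_x-\mathbb Eh_x|\le4\varepsilon\,\mathbb Eh_x+2\varepsilon\nu$ for all $x$. The error in the near part is thus at most $4\varepsilon\tilde F(x)+8\varepsilon F^*$. □

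**THEOREM 5.2.** *There is a randomized method of price at most*
$$k\,\Bigl(\frac{\log2k}{\varepsilon}\Bigr)^{C}\frac{\log m}{\log\log m}$$
*that finds a $(1+\varepsilon)$-solution with probability at least $2/3$ for every data set. Each evaluation uses at most $\max\{k,C\varepsilon^{-2}\log(k/\varepsilon)\}$ centers.*

*Proof.* Project as in Section 3, apply Algorithm 5.1, and return to $\mathbb R^n$ by Lemma 3.2, all with $\varepsilon/C$ in place of $\varepsilon$. By Theorems 2.1 and 4.3 and Lemma 5.1, the result is a $(1+\varepsilon)$-solution with probability at least $0.95$.

There are $O(d^2kL_\Lambda+Nd\log(K/\varepsilon))$ box queries, each of price $O(d)$. Our choice of $\Lambda$ gives $L_\Lambda\le20L$ and $\Lambda^7\log^2\Lambda\le CL$. The bound follows from (2). □

**REMARK 5.1.** Step 3 can be replaced by an ordinary weighted clustering problem. Let $M'$ be the number of pieces. Choose $P$ with probability $q_P=w(P)\delta_P^2/(2T)+1/(2M')$, increase $N$ by $C\varepsilon^{-2}M'\log 2M'$, and give each sample from $P$ the weight $w(P)/(Nq_P)$.

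By the Chernoff bound, with probability at least $0.99$ the total weight of every piece is within $\varepsilon w(P)$ of $w(P)$. This handles the far pieces. For the near pieces, the proof of Lemma 5.1 applies to the functions $\varepsilon^2w(P)\operatorname{dist}(\tilde a,x)^2/(8Tq_P)$, which lie in $[0,1]$. Hence every $\beta$-solution of the weighted problem gives a $(1+O(\varepsilon))\beta$-solution for $A$.

The bound of Theorem 5.2 then gains a factor $(\log\log m)^2$. Apart from the evaluations and the weighted problem, the number of operations is polynomial in $n$, $k$, $1/\varepsilon$ and $\log m$, if rounding and drawing a random real count as operations.

*Method with $k$ Centers.* When $k<2d+1$, a box query may need more than $k$ centers. We avoid this by applying Algorithm 4.1 to one coordinate at a time.

**LEMMA 5.3.** *Let $0<\eta<1$, and let $K$ be an integer that is sufficiently large in terms of $\eta$. Suppose that the $i$-th coordinates of the data are partitioned into pieces with $T\le KF^*$. Without further evaluations, one can compute a set $Z_i\subset\mathbb R$ of at most $Ck^3K^{10}$ numbers such that*
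$$w\operatorname{dist}(c_i^j,Z_i)^2\le\eta F^*$$
*for every optimal cluster, where $w$ is its size and $c^j$ its mean.*

*Proof.* We identify the data points with their $i$-th coordinates. Let $\Gamma$ be an optimal set of at most $k$ centers for the points $p_P$ with weights $w(P)$. Its weighted cost is at most $2T+2F^*$. For $a\in P$, put $\rho(a)=\delta_P+\operatorname{dist}(p_P,\Gamma)$. Then
$$\operatorname{dist}(a,\Gamma)\le\rho(a),\qquad\sum_a\rho(a)^2\le10KF^*.\tag{6}$$
The *mass* of a dyadic interval $[2^t,2^{t+1})$ is the sum of $\rho(a)^2$ over the points with $\rho(a)$ in it. Let $R$ consist of the positive distances between points of $\Gamma$ and the left endpoints of the $10K^2$ dyadic intervals of largest positive mass, or of all such intervals if there are fewer. Define
$$Z_i=\Gamma\cup\{z+tu/K^4\mid z\in\Gamma,\ u\in R,\ t\in\mathbb Z,\ |t|\le K^8\}.$$

Fix an optimal cluster. Let $z\in\Gamma$ be nearest to $c_i^j$, and put $r=|c_i^j-z|$ and $\lambda=\sqrt{F^*/w}$. By (6), $wr^2\le22KF^*$. We may assume that $wr^2>\eta F^*$, so $\lambda>0$ and
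$$\sqrt\eta\,\lambda<r\le\sqrt{22K}\,\lambda .$$
It suffices to find $u\in R\cap[r/8,K^2\lambda]$. Indeed, for large $K$ the corresponding grid reaches the distance $uK^4\ge r$ from $z$, and its spacing is at most $\lambda/K^2\le\sqrt\eta\,\lambda$.

Suppose that no distance between points of $\Gamma$ lies in $[r/4,K^2\lambda]$. In the rest of the proof, sums run over the cluster. We have
$$\sum|a-z|\ge rw,\qquad\sum|a-z|^2\le23Kw\lambda^2 .$$
Call $a$ exceptional if $\rho(a)$ or $|a-z|$ exceeds $K^2\lambda/2$. There are at most $132w/K^3$ such points. By the Cauchy–Schwarz inequality, they contribute at most $56w\lambda/K\le rw/4$ to $\sum|a-z|$.

For any other point, the nearest element of $\Gamma$ is within $K^2\lambda$ of $z$, and hence within $r/4$ of $z$. Thus $|a-z|\le\rho(a)+r/4$, and these points have $\sum\rho(a)\ge rw/2$. Those with $\rho(a)<r/4$ contribute at most $rw/4$ to this sum. Consequently, the points with $\rho(a)\in[r/4,K^2\lambda]$ satisfy
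$$\sum\rho(a)^2\ge r^2w/16>\eta F^*/16 .$$
This range meets $O(\log(K/\eta))$ dyadic intervals. For large $K$, one of them has mass greater than $F^*/K$. By (6), its left endpoint belongs to $R$. □

**THEOREM 5.4.** *For fixed $k\ge2$ and $\varepsilon>0$, there is a randomized method that uses $O(\log m/\log\log m)$ evaluations of $f_k$ and finds a $(1+\varepsilon)$-solution with probability at least $2/3$ for every data set. The implied constant depends only on $k$ and $\varepsilon$.*

*Proof.* In this proof, constants may depend on $k$ and $\varepsilon$. By (2), $d$ is bounded. Let $\eta=\varepsilon/(kd)$, and let $\Lambda$ be the least power of two that is at least $(\log m)^\gamma$, where $\gamma\in(0,1)$ is chosen below.

Run Algorithm 4.1 on each coordinate $O(\log 2d)$ times. Among the runs whose pieces contain all $m$ points, keep the one with the least $T$. The optimal value for one coordinate is at most $F^*$. By Theorem 4.3, with probability at least $0.9$ the hypothesis of Lemma 5.3 holds for all coordinates with some $K=O(\Lambda^7)$. By Lemma 3.1, this takes $O(L/\gamma)$ evaluations of $f_k$.

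Now evaluate $f_k$ at every $k$-tuple of points of $Z_1\times\dots\times Z_d$ and keep the best. There are $O(\Lambda^{70kd})$ tuples, which is $O(\sqrt{\log m})$ for $\gamma=1/(140kd)$.

Moving a center from the mean of a cluster of size $w$ by a vector $v$ raises the cost of that cluster by $w\|v\|^2$. Hence some tuple has $F\le(1+kd\eta)F^*=(1+\varepsilon)F^*$. Lemma 3.2 and a rescaling of $\varepsilon$ complete the proof. □

## 6. Lower Bounds

We first describe perturbations that an evaluation cannot see. Fix a data set on the line and disjoint closed intervals $I_{ij}$, where $i=1,\dots,g$ and $j=1,\dots,J$. We call them *windows*. Each window has a *modification*, which moves its data points inside it, preserves their sum, and raises their sum of squares by an amount that is the same for all windows. For every $i$, choose $j_i$ uniformly and independently, and modify $I_{ij_i}$.

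**LEMMA 6.1.** *Suppose that a method of price $Q$ is run on this random data set and then names at most $k$ windows. The expected number of modified windows that it names is at most $4(Q+k)/J$.*

*Proof.* An evaluation with $l$ centers divides the line at no more than $l-1$ points. Say that it *probes* the windows containing these points. Its answer is determined by the sizes and sums of the sets $A^j$ and by $\sum a^2$. The last number does not depend on the indices $j_i$, and an unprobed modification changes no size or sum. It therefore suffices to tell the method which probed windows are modified. Counting the named windows as probes, there are at most $Q+k$ probes.

Let $q_i$ be the number of probes of windows $I_{i1},\dots,I_{iJ}$. Until $j_i$ is found, it is conditionally uniform on the unprobed indices. Each of the first $\lceil J/2\rceil$ probes thus finds it with probability at most $2/J$. Moreover, $\Pr(q_i>J/2)\le2\mathbb Eq_i/J$. Hence $j_i$ is found with probability at most $4\mathbb Eq_i/J$. Summing over $i$ gives the claim. □

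**THEOREM 6.2.** *Let $n=1$ and $\alpha\ge1$. If a randomized method finds an $\alpha$-solution with probability at least $2/3$ for every data set of $m$ integers, then its price is at least*
$$k\Bigl(\frac J{36}-1\Bigr),\qquad J=\Bigl\lfloor\frac{\log(m/k)}{2\log(35\alpha\log m)}\Bigr\rfloor .$$

*Proof.* Assume that $J\ge1$. Put $g=\lfloor k/2\rfloor$, $b=\lceil32\alpha J\rceil$ and $q=b+2$. Then $q\le35\alpha\log m$, so $q^{2J}\le m/k$.

A *group* has $bq^{2(J-j)}$ points at $2q^j$ for each $j=1,\dots,J$, which is at most $q^{2J}$ points in all. Its $j$-th window is $[q^j,(b+1)q^j]$. The modification moves a fraction $1/b$ of the points of this window to its right endpoint and the rest to its left endpoint. This preserves their sum and raises their sum of squares by $b(b-1)q^{2J}$.

Take $g$ groups, translated by distinct multiples of $q^{J+2}$. Add points at the origin of the first group until there are $m$ points. By placing one center at the origin of each group and one at the right endpoint of its modified window, we obtain
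$$F^*\le4gbJq^{2J}.$$

Let the output name the $j$-th window of a group if it has a center at a distance less than $(b+1)q^j/2$ from the right endpoint. These neighborhoods are disjoint, so at most $k$ windows are named. A modified window that is not named contributes more than $b^2q^{2J}/4$ to $F$. If there are at least $g/2$ such windows, then
$$F>gb^2q^{2J}/8\ge\alpha F^*.$$
Thus an $\alpha$-solution names more than $g/2$ modified windows. Lemma 6.1 gives $\frac23\cdot\frac g2\le4(Q+k)/J$, and the result follows from $g\ge k/3$. □

**COROLLARY 6.3.** *For fixed $k\ge2$ and $\alpha>1$, the least number of evaluations of $f_k$ with which a randomized method finds an $\alpha$-solution with probability at least $2/3$ for every data set is $\Theta(\log m/\log\log m)$ as $m\to\infty$, uniformly in $n$.*

*Proof.* The upper bound is Theorem 5.4. For the lower bound, place the data of Theorem 6.2 on a coordinate axis. Any $l$ centers in $\mathbb R^n$ divide this axis into at most $l$ intervals, so Lemma 6.1 still holds. The proof of Theorem 6.2 then applies unchanged, and each evaluation has price $k$. □

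Finally, we show that two features of Theorem 5.2 cannot be removed. The first proof is the standard resisting oracle argument [6].

**THEOREM 6.4.** *A deterministic method that finds an $\alpha$-solution for every data set, for some finite $\alpha$, has price at least $n-k$.*

*Proof.* Consider $m-1$ points at $-v$ and one point at $(m-1)v$, where $\|v\|=1$. If all centers are orthogonal to $v$, then all points are assigned to the same center, and the answer does not depend on $v$. Run the method with these answers. If its price is less than $n-k$, some unit vector $v$ is orthogonal to all queried and returned centers. For this $v$, the output has $F>0=F^*$. □

**THEOREM 6.5.** *Let $n=1$ and $k=2$, let $m$ be sufficiently large, and let $0\le\varepsilon\le c/(m^2\log m)$. A randomized method that finds a $(1+\varepsilon)$-solution with probability at least $2/3$ for every data set has price at least $cm$.*

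*Proof.* Let $S(t)=-\sqrt{t(m-t)}$ and $a_i=S(i)-S(i-1)$. Since $S''\ge2/m$, the gaps $\gamma_i=a_{i+1}-a_i$ are at least $2/m$. They are at most $C/m$ for $m/4\le i\le3m/4$. Also $\sum a_i=0$ and $\sum a_i^2\le Cm\log m$. Splitting the data after the $i$-th point has cost
$$\sum a^2-\frac{mS(i)^2}{i(m-i)}=\sum a^2-m,$$
which is the same for $i=1,\dots,m-1$.

For even $i\in[m/4,3m/4]$, define $\eta_i>0$ by $\eta_i\gamma_i+\eta_i^2=m^{-2}$. Then $c/m\le\eta_i\le1/(2m)$, and the windows $[a_i-\eta_i,a_{i+1}+\eta_i]$ are disjoint. Modify a window by moving its two points to its endpoints. This preserves their sum and raises their sum of squares by $2/m^2$.

The modification changes only the $i$-th partial sum. It makes the $i$-th split cheaper than every other split by at least $2m\eta_i/|S(i)|\ge c/m$. For the stated $\varepsilon$, a $(1+\varepsilon)$-solution must induce this split, so the midpoint of its centers names the modified window. Now apply Lemma 6.1 with $g=1$ and $J\ge m/5$. □

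## 7. Conclusions

In this paper the MSSC problem was studied with access to the data limited to exact values and subgradients of the DC components. For a fixed number of clusters and a fixed relative accuracy, its randomized evaluation complexity is $\Theta(\log m/\log\log m)$, whatever the number of attributes. If the number of centers per evaluation may vary, the number of distance calculations is also nearly linear in $k$ and polynomial in $1/\varepsilon$. The information available to a bundle method is therefore sufficient for global accuracy, without a starting point procedure that reads the data.

The methods were designed to establish these orders of growth. Their constants and exponents are large, and we make no claim about their practical performance. The optimal power of $1/\varepsilon$ and the complexity with inexact evaluations remain open.
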